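\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\BPL}{\mathsf{BPL}}
\newcommand{\Sessa}{\mathsf{Sessa}}
\newcommand{\Walk}{\mathsf{Walk}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\GELU}{GELU}
\DeclareMathOperator{\softmax}{softmax}

\title{The Exact Computational Power of Attention in a Feedback Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sessa and related architectures let attention read its own earlier outputs, so that one layer sums over paths with any number of hops. We determine exactly what such networks compute, at constant depth and inverse-polynomial margin, with polynomial padding and logspace-uniform parameters. If the feedback head has dimension $d$, logit scale $\Lambda$ and gain at most $1-1/G$, the answer is $\TC^0$ extended by a constant number of random-walk computations. Their space is set by $S=d\log_2(1+\Lambda/d)$ and their time by $G$. When $S=O(\log\log n)$, feedback adds nothing: the class is $\TC^0$, as for Transformers. The same bound covers the whole diffuse regime and every network with fixed weights. In fact, a fixed Sessa network is reproduced by a Transformer of constant depth and width with only $n^\delta$ blank tokens. When $S=\Omega(\log n)$ and $G=n^{\Omega(1)}$, the class is exactly randomized logarithmic space. The main tool is a deterministic constant-depth reduction of the feedback solve to one small Markov chain, with no assumption on the rank of the attention matrix.
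\end{abstract}

\section{Introduction}

Architectures for long sequences can be compared by what they compute in one forward pass. Transformers \citep{vaswani} and selective state-space models such as Mamba \citep{gu} share a ceiling. At constant depth, both can be simulated by constant-depth threshold circuits, the class $\TC$ \citep{ms23,mps24}. Under standard conjectures, neither can compose a long sequence of permutations or follow a long chain of references.

One proposal for going further is to put attention inside a recurrence. The Sessa mixer of \citet{horbatko} computes
\begin{equation}\label{eq:rec}
s_t=f_t+\gamma_t\sum_{j<t}\alpha_{tj}s_j ,
\end{equation}
where $f$ is the output of ordinary attention, $\alpha$ is a second softmax attention pattern, and $|\gamma_t|<1$. Horbatko shows that this recurrence has power-law memory when $\alpha$ is diffuse. That paper also separates Sessa from Transformers whose attention is assumed diffuse, and from Mamba layers that are assumed unable to hold their state. These results concern Jacobians, and they restrict the competing models. They leave open the question behind the architecture: what can attention in a feedback loop compute that ordinary attention cannot, and what does the loop need in order to do it?

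We answer this question for every head dimension $d$, logit scale $\Lambda$ and gain bound $1-1/G$. The first two enter only through
\[
S=d\log_2(1+\Lambda/d).
\]
Up to $\TC$ computation, a feedback layer is one random walk on $2^{O(S)}$ states that runs for $O(GS)$ steps. Theorem~\ref{thm:main} is the precise statement. It includes the following cases on inputs of length $n$.

\begin{center}
\begin{tabular}{lll}
\toprule
Feedback head & Gain & Class\\
\midrule
$S=O(\log\log n)$ & arbitrary & $\TC$\\
$S\le(\log n)^{1-\varepsilon}$ & $G\le(\log n)^{O(1)}$ & $\TC$\\
$S=\Omega(\log n)$ & $G=n^{\Omega(1)}$ & $\BPL$\\
\bottomrule
\end{tabular}
\end{center}

Exact characterizations are known for padded Transformers, which give $\TC$ \citep{ms25,london,svete}, and we adopt their setting. Linear recurrent networks and their hybrids with attention reach $\mathsf{PNC}^1$, while nonlinear recurrent networks of logarithmic precision solve logspace-complete problems \citep{m26a,m26b}. For feedback through attention, the closest results are constructions. \citet{fagnou} follow reference chains in one layer with an attention resolvent, which they call ChaCAL. \citet{zhong} give a state-tracking construction for a kernelized delta rule, and estimate how dimension and temperature limit retrieval among random keys. We know of no earlier matching upper bound for such layers, or of a proof that they collapse to $\TC$ in any of the regimes above.

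Our contributions are:
\begin{itemize}
\item \textbf{Capacity.} One statistic of the feedback matrix, the sum of its column maxima, bounds the number of hops that matter. For softmax attention it is at most $2^{O(S)}\log n$ (Section~\ref{sec:cap}).
\item \textbf{Reduction.} The solve reduces in $\TC$ to a Markov chain whose size is polynomial in this statistic alone (Theorem~\ref{thm:reduce}).
\item \textbf{Exact power.} A matching construction identifies the class of languages for all $d,\Lambda,G$ (Theorem~\ref{thm:main}).
\item \textbf{Removing feedback.} Every fixed Sessa network can be replaced by a Transformer of constant depth and width that uses $n^\delta$ blank tokens, for any $\delta>0$ (Theorem~\ref{thm:blank}).
\end{itemize}
All of these results are unconditional.

\section{Background}

\subsection{Circuits and logarithmic space}

Throughout, \emph{uniform} means generated from $1^n$ in logarithmic space. The class $\TC$ consists of the problems solved by uniform threshold circuits of constant depth and polynomial size. The classes $\mathsf L$ and $\BPL$ are deterministic and bounded-error randomized logarithmic space, with polynomial running time. One has $\TC\subseteq\NC\subseteq\mathsf L\subseteq\BPL$, and the first two inclusions are conjectured to be strict. A recent preprint proves $\mathsf L=\BPL$ \citep{openai}. Our proofs do not use it, but it allows $\BPL$ to be read as $\mathsf L$ below.

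\subsection{Walk gates}

\begin{definition}[Walk gate]
Let $w\ge2$ be a power of two and let $h\le w$. A \emph{$(w,h)$-walk gate} receives a stochastic $w\times w$ matrix $P$ with entries in $\{0,1/w,\dots,1\}$. It returns any matrix with entries in the same set that is entrywise within $1/w$ of $P^h$.
\end{definition}

Such a gate simulates a randomized machine with $\log_2w$ bits of memory for $h$ steps.

\begin{definition}[The class $\Walk$]
$\Walk[W,H]$ consists of the languages decided by $\TC$ circuits that also contain a constant number of $(w,h)$-walk gates, where $w\le W^{O(1)}$ and $h=O(H)$. The circuit must supply valid inputs to the gates, and be correct, for all admissible answers.
\end{definition}

\section{Model Architecture}

\subsection{Sessa block}

We use the block of \citet{horbatko}. Given tokens $x_0,\dots,x_{T-1}$, it computes affine functions $a_t$ and $g_t$ of $x_t$ and sets $\bar a_t=\GELU(a_t)$. The \emph{forward signal} $f$ is causal softmax attention with rotary position embeddings (RoPE), whose queries, keys and values are linear in $\bar a$. The \emph{feedback} queries $q_t$ and keys $k_t$ are also linear in $\bar a_t$, and we absorb the usual scale factor into $q_t$. The gain $\gamma_t$ is $\tanh$ of an affine function of $\bar a_t$. With $\alpha_{tj}=\softmax_{j<t}\langle q_t,k_j\rangle$, the block computes
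\[
B_{tj}=\gamma_t\alpha_{tj}\mathbf 1[j<t],\qquad s=(I-B)^{-1}f,\qquad
y_t=x_t+(s_t\odot g_t)W^{\rm out}+b^{\rm out}.
\]
The middle equation is \eqref{eq:rec}. As in the theory of that paper, we omit LayerNorm. All our upper bounds also hold with it, for a fixed positive regularizer.

\subsection{Network families}

A \emph{family} has, for each $n$, a Sessa network of constant depth and polynomial width, a length $T$ with $n\le T\le n^{O(1)}$, and positional vectors $p_0,\dots,p_{T-1}$. The weights and positional vectors consist of $O(\log n)$-bit rationals and are uniform. A word $\omega\in\{0,1\}^n$ is presented as $x_t=p_t+\omega_te_1$, with $\omega_t=0$ for $t\ge n$.

The family \emph{recognizes} a language if the first coordinate of its last output is at least $1$ on members and at most $-1$ on nonmembers. Since weights may be polynomially large, this amounts to an inverse-polynomial margin.

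\begin{definition}[The class $\Sessa$]
Let $d,\Lambda\ge1$ and $G\ge2$ be polynomially bounded, logspace-computable integer functions of $n$. The class $\Sessa[d,\Lambda,G]$ consists of the languages recognized by families in which, for every block and every word,
\begin{enumerate}[label=(\roman*),nosep]
\item the feedback queries and keys use $O(d)$ coordinates;
\item $\max_t\|q_t\|_2\cdot\max_j\|k_j\|_2=O(\Lambda)$;
\item $|\gamma_t|\le1-\Omega(1/G)$ for all $t$.
\end{enumerate}
We write $G=\infty$ when (iii) is dropped. The forward attention is unrestricted.
\end{definition}

A network is \emph{fixed} if its weights do not depend on the length and its input tokens lie in a fixed bounded set. Then $d$, $\Lambda$ and $G$ are constants. Indeed, bounded inputs to a block give bounded queries and keys, and gains bounded away from $\pm1$, so the outputs of the block are bounded as well.

\section{Theory}

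We proceed in four steps:
\begin{enumerate}[label=(\roman*),nosep]
\item a bound on the capacity of feedback routing,
\item a reduction of the solve to a small walk,
\item the exact characterization,
\item the removal of feedback from fixed networks.
\end{enumerate}
Complete proofs are in the appendix. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum.

\subsection{Capacity of feedback routing}\label{sec:cap}

\begin{definition}[Capacity]
The capacity of a matrix is $\capa(B)=\sum_j\max_t|B_{tj}|$.
\end{definition}

For a stochastic matrix this is the sum used by \citet{shtarkov} in universal coding. The diffuse envelope $\alpha_{tj}\le c/t$ of \citet{horbatko} gives $\capa(B)\le c(1+\ln T)$.

\begin{lemma}[Capacity bounds the hop count]\label{lem:hop}
Let $B$ be strictly lower triangular, with $\|B\|_\infty\le1$ and $\capa(B)\le K$, where $K\ge1$. Then $\|B^h\|_\infty\le2^{-h}$ for $h\ge6K$, and $\|(I-B)^{-1}\|_\infty\le8K$.
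\end{lemma}

\begin{lemma}[Capacity of a softmax head]\label{lem:cap}
If $q_t,k_j\in\mathbb R^d$ and $\max_t\|q_t\|_2\max_j\|k_j\|_2\le\Lambda$, then
\[
\capa(B)\le2^{7S}(1+\ln T),\qquad S=d\log_2(1+\Lambda/d).
\]
\end{lemma}

\begin{proof}[Proof sketch]
Paths decrease in time, which gives $\|B^h\|_\infty\le K^h/h!$. For the second lemma, cover the queries by a coarse net. For one query, the largest weights that the keys can receive sum to about the logarithm of the growth of the softmax denominator. See Appendix~\ref{app:cap}.
\end{proof}

\subsection{Reduction of the solve to a small walk}

Few hops are not enough for a constant-depth simulation. Following $\log n$ pointers among $n$ tokens is not known to be in $\TC$. The next theorem shows that capacity also bounds the number of states.

\begin{theorem}[Reduction]\label{thm:reduce}
Let $1\le K\le T\le n^{O(1)}$ and $2\le G\le\infty$ be logspace-computable integer parameters, and fix $c>0$. There is a $\TC$ circuit with one $(w,h)$-walk gate, where
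\[
w=(2K)^{O(1)},\qquad h=O(\min\{K,\ G\log(2K)\}),
\]
with the following property. Given a strictly lower triangular rational $T\times T$ matrix $B$ with $\|B\|_\infty\le1-1/G$ and $\capa(B)\le K$, it outputs $(I-B)^{-1}$ with entrywise error at most $n^{-c}$.
\end{theorem}

The parameters of the gate depend neither on $T$ nor on the accuracy.

\begin{proof}[Proof sketch]
Solve the system on a sample of $(2K)^{O(1)}$ indices, using the walk gate. This gives a matrix $R$ such that $E=I-R(I-B)$ has Frobenius norm at most $1/2$, after a preliminary splitting of the indices. We then show that $I-E$ can be inverted in $\TC$ for every such $E$. To do so, write $E^2$ as a sum of terms whose norms decrease geometrically and whose ranks increase geometrically. Only polynomially many products of rank-one matrices then matter in the Neumann series. See Appendix~\ref{app:reduce}.
\end{proof}

The first step adapts the two-grid Nystr\"om method for integral equations \citep{atkinson}. Refining a coarse inverse is also a standard tool in small-space computation \citep{akmpsv}. The second step combines sketched matrix products \citep{ams,sarlos} with a graded telescoping sum, in the spirit of \citet{bcg}.

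\subsection{Exact characterization}

\begin{theorem}[Exact power of feedback attention]\label{thm:main}
Let $S=d\log_2(1+\Lambda/d)$ and $W=\min\{n,\lceil\max(2^S,\log_2n)\rceil\}$. Then
\[
\Sessa[d,\Lambda,G]=\Walk[W,\ G\log W].
\]
The networks can be taken to have width $O(d)$. The circuits can approximate every output of a given family within $n^{-c}$, for any fixed $c$.
\end{theorem}

\begin{proof}[Proof sketch]
Lemma~\ref{lem:cap} and Theorem~\ref{thm:reduce} simulate each block with one walk gate. Conversely, forward attention evaluates threshold circuits. An error-correcting code gives the feedback head $2^{\Theta(S)}$ addresses that it can tell apart. We repeat each address often enough to outweigh all earlier tokens, and the solve then runs the walk. See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Collapse]\label{cor:low}
$\Sessa[d,\Lambda,G]=\TC$ in each of the following cases:
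\begin{enumerate}[label=(\roman*),nosep]
\item $S=O(\log\log n)$, for any $G\le\infty$;
\item $S\le(\log n)^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and $G\le(\log n)^{O(1)}$.
\end{enumerate}
Moreover, the outputs of every fixed network, and of every family with $\alpha_{tj}\le(\log n)^{O(1)}/t$, can be approximated within $n^{-c}$ in $\TC$.
\end{corollary}

Case (i) includes constant dimension with polylogarithmic logits. It also includes any dimension with logit scale $O(\log\log n)$.

\begin{corollary}[Logarithmic space]\label{cor:high}
Every language recognized by a family is in $\BPL$. If $S=\Omega(\log n)$ and $G=n^{\Omega(1)}$, then $\Sessa[d,\Lambda,G]=\BPL$. If instead $S=o(\log n)$ or $G=n^{o(1)}$, then every language in the class has uniform polynomial-size threshold circuits of depth $o(\log n)$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\paragraph*{Consequence}
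The word problem of the symmetric group on five letters is $\NC$-complete \citep{barrington}. Unless $\TC=\NC$, no fixed or diffuse Sessa network solves it with inverse-polynomial margin. On the other hand, a feedback head reaches all of logarithmic space once its dimension, its logit scale and the argument of its $\tanh$ gain may each be of order $\log n$.

\subsection{Removing feedback from a fixed network}

Corollary~\ref{cor:low} lets a Transformer simulate a fixed Sessa network with polynomial padding. Far less padding is needed. Here a \emph{Transformer} has positional vectors and polynomially bounded weights, both of which may depend on $n$. It alternates causal softmax attention with tokenwise maps. Each tokenwise map is built from a constant number of affine maps, coordinate products, and the nonlinearities of the Sessa block.

\begin{theorem}[Simulation with few blank tokens]\label{thm:blank}
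Take a fixed Sessa network and constants $\delta,c>0$. For all large $n$ there is a Transformer, of depth and width independent of $n$, with the following property. It reads any input of $n$ tokens with at most $n^\delta$ blanks inserted at fixed positions. At every original token, its output is within $n^{-c}$ of the output of the Sessa network.
\end{theorem}

\begin{proof}[Proof sketch]
Round times and queries to a grid of size $n^{O(\varepsilon)}$. The blanks solve the resulting small system, using Theorem~\ref{thm:reduce}. Each round of residual correction then gains a factor $n^{-\varepsilon}$ and costs a constant number of attention layers. See Appendix~\ref{app:blank}.
\end{proof}

\section{Discussion}

Slow decay of influence and additional computational power are different properties. Diffuse feedback has the first, but it stays within $\TC$. To reach logarithmic space, our construction needs a head that can address polynomially many locations and a gain polynomially close to one. By Corollary~\ref{cor:high}, neither requirement can be made subpolynomial unless all of logarithmic space has threshold circuits of sublogarithmic depth. This contrasts with padded Transformers, whose power does not depend on width or on the type of attention once precision is logarithmic \citep{svete}.

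The results have limits. They are asymptotic, and a practical head may have $S$ comparable to the logarithm of its context length. They concern inverse-polynomial accuracy and say nothing about exponentially small margins. The matching construction uses padding and positional vectors, and we make no claim that training finds it. Finally, the recurrence \eqref{eq:rec} is linear once the routing is known. Models whose keys depend on earlier outputs of the same loop \citep{fan} are not covered.

\appendix
\section*{Appendix}

\section{Definitions and notation}

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the Euclidean or spectral norm, $[M]=\{0,\dots,M-1\}$, and $\clip(y)=\min\{1,\max\{0,y\}\}$. We assume that $n$ is large. Three standard facts are used throughout.

\begin{enumerate}[label=(F\arabic*)]
\item Sums and products of polynomially many rationals of polynomial length are computable in $\TC$, as are comparison and rounding \citep{hab}. In particular, a circuit can test polynomially many candidates and select the best.
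\item The scalar functions in a block can be evaluated to $O(\log n)$ bits in logarithmic space, where for softmax we first subtract the largest logit. A uniform circuit can therefore look them up in tables.
\item On polynomially bounded inputs, a block with polynomially bounded weights has polynomially bounded outputs and Lipschitz constant. For softmax, the Lipschitz constant from $\ell_\infty$ to $\ell_1$ is at most $2$. For the solve, use $\|(I-B)^{-1}\|_\infty\le T$ and
\[
(I-B)^{-1}-(I-B')^{-1}=(I-B)^{-1}(B-B')(I-B')^{-1}.
\]
So at constant depth, any inverse-polynomial accuracy follows from a sufficiently small inverse-polynomial error in each operation.
\end{enumerate}

\section{Proofs for Section~\ref{sec:cap}}\label{app:cap}

\begin{proof}[Proof of Lemma~\ref{lem:hop}]
This is the classical estimate for Volterra kernels. Let $c_j=\max_t|B_{tj}|$. Every absolute row sum of $B^h$ is at most
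\[
\sum_{j_1>\dots>j_h}c_{j_1}\cdots c_{j_h}\le K^h/h!\le(eK/h)^h,
\]
which is at most $2^{-h}$ for $h\ge6K$. The lower powers have norm at most $1$. Summing over $h$ gives $\|(I-B)^{-1}\|_\infty\le\lceil6K\rceil+1\le8K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Rescale so that $\|k_j\|_2\le1$ and $\|q_t\|_2\le\Lambda$. If $\Lambda\le d$, then $\Lambda\le S$. In this case $\alpha_{tj}\le e^{2\Lambda}/t\le8^S/(j+1)$, and the claim follows.

Now let $\Lambda\ge d$, so that $d\le S$. The ball of radius $\Lambda$ contains a net $\mathcal N$ of radius $d$ with at most $(1+2\Lambda/d)^d\le4^S$ points. For $u\in\mathcal N$ put $a_j(u)=e^{\langle u,k_j\rangle}$ and $Z_j(u)=\sum_{i\le j}a_i(u)$. If $\|q_t-u\|_2\le d$ and $j<t$, then
\[
\alpha_{tj}\le e^{2d}\frac{a_j(u)}{Z_{t-1}(u)}\le8^S\frac{a_j(u)}{Z_j(u)}.
\]
For $j\ge1$ we have $a_j/Z_j\le\ln(Z_j/Z_{j-1})$. Hence
\[
\sum_j\frac{a_j(u)}{Z_j(u)}\le1+2\Lambda+\ln T\le4^S(1+\ln T),
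\]
where we used $1+2\Lambda\le(1+\Lambda/d)^{2d}$. Summing over $u\in\mathcal N$ proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:reduce}}\label{app:reduce}

\subsection{Inversion under a Frobenius bound}

\begin{lemma}\label{lem:frob}
Fix $c>0$. Given a rational $N\times N$ matrix $E$ with $N\le n^{O(1)}$ and $\|E\|_F\le1/2$, one can compute $(I-E)^{-1}$ with entrywise error $n^{-c}$ in $\TC$.
\end{lemma}

\begin{proof}
Put $F=E^2$, so that $\|F\|_F\le1/4$. Since $(I-E)^{-1}=(I+E)(I-F)^{-1}$, it suffices to invert $I-F$.

For $a\ge1$, take $64^a$ vectors $\xi_i\in\{\pm1\}^N$ whose entries, taken together, are uniform and $4$-wise independent. Set
\[
F_a=64^{-a}\sum_i(E\xi_i)(\xi_i^\top E).
\]
For fixed vectors $x$ and $y$, the variables $\langle x,\xi_i\rangle\langle\xi_i,y\rangle$ are uncorrelated. They have mean $\langle x,y\rangle$ and variance at most $2\|x\|_2^2\|y\|_2^2$. Summing over the entries of $F_a$ gives
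\[
\mathbb E\|F_a-F\|_F^2\le2\cdot64^{-a}\|E\|_F^4\le64^{-a}/4.
\]
There is an explicit sample space of size $(64^aN)^{O(1)}$ for these signs \citep{abi}. Fix a point of it that minimizes $\|F_a-F\|_F$. Then $\|F_a-F\|_F\le8^{-a}/2$.

Let $D_1=F_1$ and $D_a=F_a-F_{a-1}$ for $a\ge2$, so that $F=\sum_aD_a$. We have $\|D_1\|_F\le5/16$, and $\|D_a\|_F\le\frac92\,8^{-a}$ for $a\ge2$. Thus $\|D_a\|_F\le3^{-a}$ for all $a$. Also, $D_a$ is an explicit sum of at most $128^a$ matrices of rank at most one.

Expand the absolutely convergent series
\[
(I-F)^{-1}=I+\sum_{m\ge1}\ \sum_{\substack{k\ge1,\ a_1,\dots,a_k\ge1\\a_1+\dots+a_k=m}}D_{a_1}\cdots D_{a_k}.
\]
For given $m$ there are $2^{m-1}$ products, each of norm at most $3^{-m}$. Keeping only $m\le M$ therefore causes an error of at most $(2/3)^M$, and some $M=O(\log n)$ suffices.

The retained part expands into at most $\sum_{m\le M}2^{m-1}128^m\le256^M$ products
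\[
(u_1v_1^\top)\cdots(u_kv_k^\top)=u_1v_k^\top\prod_{i<k}\langle v_i,u_{i+1}\rangle .
\]
There are polynomially many of them, and their index set does not depend on $E$. The sample spaces for $a\le M$ have polynomial size. By (F1), the choice of the sample points and the evaluation of the sum are in $\TC$.
\end{proof}

\subsection{A coarse inverse from one walk}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Put $\gamma=1-1/G\ge1/2$, $\kappa=2K$ and $r=(200\kappa^6)^2$. Let $N$ be the least prime that is at least $\max\{2T,r\}$.

\paragraph{Step 1: make the entries uniformly small.}
Let $c_j=\max_t|B_{tj}|$. The positive integers $n_j=\lfloor Nc_j/\kappa\rfloor+1$ sum to at most $N$. Increase the last one so that they sum to $N$. Let $\pi:[N]\to[T]$ be the nondecreasing map that takes the value $j$ exactly $n_j$ times, and set
\[
A_{uv}=B_{\pi(u)\pi(v)}/n_{\pi(v)}.
\]
Then $A$ is strictly lower triangular, $\|A\|_\infty\le\gamma$, and $|A_{uv}|\le\kappa/N$. Also $A(x\circ\pi)=(Bx)\circ\pi$ for every vector $x$. So each entry of $(I-B)^{-1}$ is a sum of entries in one row of $(I-A)^{-1}$, and it suffices to invert $I-A$.

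\paragraph{Step 2: choose a sample.}
For $a\in[r]$, let $j_a\in[N]$ be the value at $a$ of a uniformly random polynomial of degree at most $2$ over $\mathbb F_N$. The $j_a$ are uniform and $3$-wise independent. Define
\[
U_{ua}=\sqrt{N/r}\,A_{uj_a},\qquad V_{av}=\sqrt{N/r}\,A_{j_av},\qquad C_{ab}=(N/r)A_{j_aj_b}.
\]
The matrices $A$, $U$ and $V$ have Frobenius norm at most $\kappa$, and $|C_{ab}|\le\kappa/r$. Obtain $\bar C$ from $C$ by scaling each row whose absolute sum exceeds $\gamma$ down to absolute sum $\gamma$. Put
\[
Z_1=UV-A^2,\qquad Z_2=CV-VA,\qquad Z_3=C-\bar C.
\]

We use the following estimate. Take $r$ or $r-1$ pairwise independent variables with mean $\mu$ and absolute value at most $\beta$. Their sum divided by $r$ has mean squared distance at most $\beta^2/r$ from $\mu$. For $r-1$ variables, this is because the variance is at most $(r-1)\beta^2/r^2$ and the squared bias is at most $\beta^2/r^2$.

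The entry $(UV)_{uv}$ is the average of the variables $NA_{uj_a}A_{j_av}$. They have mean $(A^2)_{uv}$ and are bounded by $\kappa^2/N$. Hence $\mathbb E\|Z_1\|_F^2\le\kappa^4/r$.

Next condition on $j_a$. The other samples remain uniform and pairwise independent, and $A_{j_aj_a}=0$. We have
\[
(Z_2)_{av}=\sqrt{N/r}\,\Big(\frac1r\sum_{b\ne a}NA_{j_aj_b}A_{j_bv}-(A^2)_{j_av}\Big).
\]
Each of these $rN$ entries has mean square at most $\kappa^4/(Nr^2)$. Hence $\mathbb E\|Z_2\|_F^2\le\kappa^4/r$.

Finally, the absolute sum of row $a$ of $C$ is $\rho_a=\frac1r\sum_{b\ne a}N|A_{j_aj_b}|$. Given $j_a$, its terms have mean at most $\gamma$ and are bounded by $\kappa$. So $\mathbb E(\rho_a-\gamma)_+^2\le\kappa^2/r$. Row $a$ of $Z_3$ is row $a$ of $C$ times a factor of at most $2(\rho_a-\gamma)_+$, and each row of $C$ has squared norm at most $\kappa^2/r$. Hence $\mathbb E\|Z_3\|_F^2\le4\kappa^4/r$.

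The circuit tries all $N^3$ polynomials and selects one that minimizes the rational number $\sum_i\|Z_i\|_F^2$. For this choice,
\begin{equation}\label{eq:Z}
\|Z_i\|_F\le\sqrt{6/r}\,\kappa^2\le\frac1{80\kappa^4}\qquad(i=1,2,3).
\end{equation}

\paragraph{Step 3: lift the inverse from the sample.}
After the samples are sorted, $\bar C$ is strictly lower triangular. It satisfies $\|\bar C\|_\infty\le\gamma$ and $\capa(\bar C)\le\kappa$. By Lemma~\ref{lem:hop}, $\Gamma=(I-\bar C)^{-1}$ has $\|\Gamma\|_\infty\le8\kappa$. The entries of $\Gamma-I=\Gamma\bar C$ are thus at most $8\kappa^2/r$ in absolute value, and so $\|\Gamma\|_2\le9\kappa^2$.

Since $V(I-A)=(I-\bar C)V+Z_2-Z_3V$, we have the identity
\[
(I+A+U\Gamma V)(I-A)=I+Z_1+U\Gamma(Z_2-Z_3V).
\]
By \eqref{eq:Z}, the right side is within $(1+9\kappa^3(1+\kappa))/(80\kappa^4)<1/4$ of $I$ in Frobenius norm.

Suppose that $\hat\Gamma$ is entrywise within $\eta=1/(8\kappa^3r)$ of $\Gamma$. Then
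\[
\|U(\hat\Gamma-\Gamma)V(I-A)\|_F\le\kappa^2r\eta(1+\kappa)\le1/4.
\]
So the rational matrices $R=I+A+U\hat\Gamma V$ and $E=I-R(I-A)$ satisfy
\[
\|E\|_F\le1/2,\qquad(I-A)^{-1}=(I-E)^{-1}R.
\]
The matrix $R$ is polynomially bounded, so Lemma~\ref{lem:frob} completes the computation. It remains to find $\hat\Gamma$.

\paragraph{Step 4: the walk.}
Let $\lambda=\lceil\log_2(16\kappa/\eta)\rceil=O(\log\kappa)$ and $h=\min\{6\kappa+\lambda,\ G\lambda\}$. Either Lemma~\ref{lem:hop} or the bound $\|\bar C\|_\infty\le1-1/G$ gives $\|\bar C^h\|_\infty\le2^{-\lambda}$. Hence
\[
\Big\|\Gamma-\sum_{i<h}\bar C^i\Big\|_\infty=\|\bar C^h\Gamma\|_\infty\le\eta/2.
\]

Form a Markov chain with states $(a,\pm)$ and an absorbing sink. From $(a,\sigma)$ it moves to $(b,\sigma\operatorname{sign}\bar C_{ab})$ with probability $|\bar C_{ab}|$, and otherwise to the sink. Then $(\bar C^i)_{ab}$ is the $i$-step probability from $(a,+)$ to $(b,+)$, minus that to $(b,-)$. Attach a deterministic path of length $h$ leading into each $(a,+)$. All the required probabilities are now entries of the single matrix $P^h$, where $P$ is the transition matrix.

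Let $w$ be the least power of two that is at least $4h(hr+1)/\eta$. Then $w=\kappa^{O(1)}$, and $w$ exceeds both $h$ and the number of states. Add absorbing states to reach size $w$. Round the probabilities down to multiples of $1/w$, and send the lost mass to the sink. This changes each entry of $P^h$ by at most $hr/w$, and the walk gate adds an error of at most $1/w$. We obtain $\sum_{i<h}\bar C^i$ with entrywise error at most $2h(hr+1)/w\le\eta/2$. This is the required $\hat\Gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{From networks to circuits}\label{app:upper}

Multiplying $d$ and $\Lambda$ by a constant multiplies $S$ by the same constant. By Lemma~\ref{lem:cap} and the trivial bound $\capa(B)\le T$, all feedback matrices of the family have capacity at most some $K\le W^{O(1)}$.

Simulate the blocks in order, keeping $O(\log n)$ bits. By (F1)--(F3), everything except the solve can be approximated in $\TC$. In particular, we can compute each entry of the true matrix $B$ within any inverse-polynomial $\epsilon$. Move each computed entry toward zero by $\epsilon$, stopping at zero. The result $\hat B$ satisfies $|\hat B_{tj}|\le|B_{tj}|$ and $|\hat B_{tj}-B_{tj}|\le2\epsilon$. So it inherits the bounds on row sums and capacity.

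Apply Theorem~\ref{thm:reduce} to $\hat B$. Each block uses one walk gate, with $w\le W^{O(1)}$ and $h=O(G\log W)$. By (F3), all outputs are obtained within $n^{-c}$. This proves $\Sessa[d,\Lambda,G]\subseteq\Walk[W,G\log W]$.

\subsection{Two facts about walk gates}

\begin{lemma}[Direct evaluation]\label{lem:depth}
For $w\le n^{O(1)}$, a $(w,h)$-walk gate has uniform threshold circuits of size $n^{O(1)}$ and depth
\[
O\Big(1+\frac{\log h}{\log(2+\log n/\log w)}\Big).
\]
\end{lemma}

\begin{proof}
Let $p=\lfloor2+\log n/\log w\rfloor$. An entry of a product of $p$ matrices of size $w$ is a sum of $w^{p-1}\le nw$ products, so it is computable in $\TC$. Multiply $h$ copies of $P$ exactly along a $p$-ary tree, and round. All numbers have $O(h\log w)$ bits.
\end{proof}

A continuous network cannot round exactly at every point. We use the random shifts of \citet{sz}. For $\theta\in[M]$ and $y\in[0,1]$, define
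\[
\operatorname{rd}_\theta(y)=\frac1w\,\#\{i\in[w]:wy\ge i+\theta/M\}.
\]
This is within $1/w$ of $y$. Call $\theta$ \emph{safe} for $y$ if $|M(wy-i)-\theta|>2$ for every integer $i$. At most five shifts are unsafe for a given $y$. If $\theta$ is safe and $|\tilde y-y|\le1/(Mw)$, then
\begin{equation}\label{eq:round}
\clip\big(M(w\tilde y-i)-\theta\big)=\mathbf 1[wy\ge i+\theta/M].
\end{equation}

\begin{lemma}[Good shifts]\label{lem:shift}
Consider a circuit with $J$ walk gates, in topological order, and let $M$ be the least power of two that is at least $50Jw^2$. For $\theta\in[M]^J$, let gate $i$ answer by applying $\operatorname{rd}_{\theta_i}$ to the entries of its matrix $P^h$. Call $\theta$ \emph{good} if each $\theta_i$ is safe for all those entries. On every input, at least $9/10$ of the vectors $\theta$ are good.
\end{lemma}

\begin{proof}
The matrix at gate $i$ depends only on the earlier shifts. Given those, at most a fraction $5w^2/M$ of the values of $\theta_i$ is unsafe for some entry. Sum over $i$.
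\end{proof}

\subsection{Forward attention evaluates circuits}

A \emph{register} is a group of coordinates. It is \emph{static} if it is filled by the positional vector and never changed. Suppose that every token $t$ has a static integer label $\lambda_t\le T$, a static vector $g_t$, and a static target $\mu_t\in\{\lambda_0,\dots,\lambda_t\}$. A \emph{read} writes
\[
g_t\odot\operatorname{mean}\{\phi(x_j):j\le t,\ \lambda_j=\mu_t\}
\]
into a fresh register. Each coordinate of $\phi$ is an affine function or the $\clip$ of one.

\begin{lemma}[Reads]\label{lem:read}
On polynomially bounded data, one block with zero gain performs a read within any prescribed inverse-polynomial error. Its width is at most a constant times the total size of the registers.
\end{lemma}

\begin{proof}
As noted by \citet{horbatko}, $\GELU(y)-\GELU(-y)=y$, and $\GELU(Ly)/L$ is within $1/L$ of $\max\{0,y\}$. So queries, keys and values can be arbitrary affine functions of the token, and values can approximate clipped ones.

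In the first rotary pair, use the key $(\lambda_j,-\lambda_j^2/2)$ and the query $\beta(\mu_t,1)$. Store them rotated backward by their positions, so that RoPE cancels. The logit is $\frac\beta2(\mu_t^2-(\lambda_j-\mu_t)^2)$. Matching tokens tie, and all other tokens together get weight at most $Te^{-\beta/2}$. Take $\beta$ to be a large multiple of $\log n$. The gate of the block supplies the factor $g_t$. Finally, round all constants to sufficiently many bits, of which $O(\log n)$ are enough.
\end{proof}

Two reads evaluate a layer of units of the form $v_0+\sum_iy_iv_i$. Here the $v_i$ are fixed scalars or vectors, and each $y_i$ is an earlier scalar unit or its $\clip$. Use one token for each unit and one for each wire, in topological order, as in \citet{london} and \citet{svete}. A wire token reads $y_i$ and multiplies it by $v_i$ times the fan-in. The unit token then reads the mean of its wire tokens. The constant $v_0$ is static, and several tokens may read the same wires.

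A threshold gate is the $\clip$ of an affine function with integer coefficients. So blocks with zero gain evaluate any $\TC$ circuit in constant depth and width. If the inputs of the circuit are not Boolean, its gates still take values in $[0,1]$.

\subsection{Addresses for the feedback head}

\begin{lemma}[Address code]\label{lem:code}
Let $Q\ge2$ satisfy $\log Q=O(\min\{S,\log n\})$, and fix an integer $C_0\ge1$. One can construct in logarithmic space $Q$ codewords $z\in[0,1]^\ell$, where $\ell=O(d)$, with the following property. Put
\[
k(z)=(z,-z\odot z/2),\qquad q(z)=(C_0\Lambda/\ell)(z,\mathbf 1).
\]
Then $\|q(z)\|_2\|k(z')\|_2\le2C_0\Lambda$ for all $z,z'\in[0,1]^\ell$, and distinct codewords satisfy
\[
\langle q(z),k(z)\rangle-\langle q(z),k(z')\rangle\ge C_0S/50.
\]
\end{lemma}

\begin{proof}
Let $x=\Lambda/d$, and let $\nu$ be the least positive integer with $16^\nu\ge1+x$. Then $\nu\ge S/(4d)$ and $4^\nu\le4\sqrt{1+x}$. Put $m=\lceil\log_2Q\rceil$ and $\ell=\lceil8m/\nu\rceil=O(d)$.

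A random binary Toeplitz matrix of size $\ell\nu\times m$ maps each nonzero vector to a uniform one. The image has weight at most $\ell\nu/4$ with probability at most $e^{-\ell\nu/8}<2^{-m}$. So some Toeplitz matrix generates a code of relative distance at least $1/4$. It has an $O(\log n)$-bit description, and exhaustive search finds it in logarithmic space.

Read each group of $\nu$ bits as a binary fraction. Distinct codewords then differ by at least $2^{-\nu}$ in at least $\ell/4$ coordinates. The difference of logits equals
\[
\frac{C_0\Lambda}{2\ell}\|z-z'\|_2^2\ \ge\ \frac{C_0\Lambda}{8\cdot4^\nu}\ \ge\ \frac{C_0dx}{32\sqrt{1+x}}\ \ge\ \frac{C_0d\ln(1+x)}{32}\ \ge\ \frac{C_0S}{50}.
\]
The norm bound is immediate.
\end{proof}

\subsection{From circuits to networks}

Take a circuit for a language in $\Walk[W,G\log W]$, with $J$ walk gates and $w\le W^{c_1}$. At lengths where $w\le\lceil\log_2n\rceil^{c_1}$, Lemma~\ref{lem:depth} replaces the gates by constant-depth circuits, and reads suffice. At the other lengths $W\le\lceil2^S\rceil$, so $\log W=O(S)$. We treat this case, at first with exact reads.

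\paragraph{Copies.}
The network runs one copy of the circuit for each $\theta\in[M]^J$, with $M$ as in Lemma~\ref{lem:shift}. It evaluates threshold gates by reads. We show below that one feedback block evaluates a given walk gate in all copies at once. In each copy whose input bits to that gate are exact, the error will be at most $1/(Mw)$.

The network rounds these values by \eqref{eq:round}. By induction over the gates, every good copy computes exact bits and returns the right answer. Every other copy returns a number in $[0,1]$. So the average answer $\bar y$ is at least $0.9$ on members and at most $0.1$ on nonmembers. The network outputs $4\bar y-2$.

\paragraph{Tokens for one gate.}
Write the input of the gate as a successor table $\sigma:[w]^2\to[w]$, so that $P_{aa'}=\#\{u:\sigma(a,u)=a'\}/w$. This table is computable in $\TC$. An \emph{address} is a tuple $(\theta,b,i,a)$ that consists of a copy, a target state, a level $0\le i\le h$ and a current state. Add one dummy address. The number of addresses is $Q\le W^{O(1)}$, and we encode them by Lemma~\ref{lem:code}.

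For each $(\theta,b,i,a)$ with $i\ge1$ and each $u\in[w]$, extend copy $\theta$ so that it computes the bits of the codeword of $(\theta,b,i-1,\sigma(a,u))$. Add wire tokens that assemble these bits into a vector $z$. In every copy, good or not, this vector lies in $[0,1]^\ell$.

Let $\rho$ be the number of tokens used so far. Append $\rho$ tokens for each pair of a non-dummy address and a value $u\in[w]$, in order of increasing level. Each has the static key of its own address. The remaining data are as follows.
\begin{itemize}[nosep]
\item At level $0$: query $0$, gain $0$, and $f=\mathbf 1[a=b]$.
\item At level $i\ge1$: query $q(z)$ for the assembled vector $z$, gain $\gamma=1-1/\min\{G,w\}$, and $f=0$.
\item At all other tokens: the dummy key, query $0$, gain $0$, and $f=0$.
\end{itemize}
The gains are static. So are the values $f$, which the forward attention supplies by letting each token read itself. The block writes $s$ into a fresh register.

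\paragraph{Analysis.}
By induction on $t$, all $s_t$ lie in $[0,1]$. Consider a copy with exact input bits, and a token of it at level $i\ge1$. Its query matches exactly $w\rho$ tokens. These all precede it and receive equal weight. At most $(Q+1)w\rho$ tokens precede it in total. So the weight on non-matching tokens is at most
\[
\eta=(Q+1)e^{-C_0S/50}.
\]
Let $\mu_i(a)$ be the mean of $s$ over the tokens with address $(\theta,b,i,a)$. Averaging over $u$ gives
\[
\mu_0(a)=\mathbf 1[a=b],\qquad\Big|\mu_i(a)-\gamma\sum_{a'}P_{aa'}\mu_{i-1}(a')\Big|\le\eta .
\]
Hence $|\gamma^{-h}\mu_h(a)-(P^h)_{ab}|\le h\eta\gamma^{-h}$. Since $h\le w$ and $h=O(G\log W)$,
\[
\gamma^{-h}\le\exp(2h/\min\{G,w\})\le W^{O(1)}.
\]
As $\log W=O(S)$, a large constant $C_0$ makes the error at most $1/(Mw)$. One further read obtains $\gamma^{-h}\mu_h(a)$, as required.

\paragraph{Resources.}
Each of the $J$ gates multiplies the number of tokens by at most a polynomial. The depth is constant, and the width is $O(\ell)=O(d)$. The token list and all static data can be enumerated in logarithmic space.

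The exact operations above have polynomial Lipschitz constants. So the errors of Lemma~\ref{lem:read}, and those from rounding the parameters, can be made to change all values by an arbitrarily small inverse polynomial. The actual network then has logit scale at most $3C_0\Lambda$ and gains at most $1-1/(2G)$ in absolute value, and it has the required margin. This proves $\Walk[W,G\log W]\subseteq\Sessa[d,\Lambda,G]$. \qed

\section{Proofs of Corollaries~\ref{cor:low} and~\ref{cor:high}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:low}]
In both cases $\log h=O(\log\log n)$ and $\log n/\log w\ge(\log n)^{\Omega(1)}$. By Lemma~\ref{lem:depth}, the walk gates have constant depth. For a fixed network, or under the stated envelope, $\capa(B)\le(\log n)^{O(1)}$. The simulation of Appendix~\ref{app:upper} then uses gates with $h\le w\le(\log n)^{O(1)}$, and the same lemma applies.
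\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:high}]
Every family has polynomially bounded $d$ and $\Lambda$, so its language is in $\Walk[n,\infty]$. A randomized logspace machine evaluates such a circuit as follows. It draws and stores $\theta$ as in Lemma~\ref{lem:shift}, and recomputes wires when they are needed. To obtain an entry of an answer, it simulates polynomially many walks. This gives accuracy $1/(Mw)$ except with probability $2^{-n}$. It then applies $\operatorname{rd}_{\theta_i}$. The recursion has constant depth, so the space is logarithmic and the time is polynomial. If $\theta$ is good, all recomputations give the same admissible answers, except with exponentially small probability. So the language is in $\BPL$.

Now suppose that $W,G\ge n^{1/k}$ for a constant $k$, and take a $\BPL$ machine. Its configurations form a Markov chain $P$ on $v\le n^{O(1)}$ states, with absorbing accepting and rejecting states. Each entry of $P$ depends on one input bit. Put $h=\lceil n^{1/k}\rceil$, and choose a constant $J$ such that $h^J$ exceeds the running time.

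Apply $J$ walk gates in succession, padding the chain with absorbing states. After each gate, subtract $1/w$ from every positive entry of the $v\times v$ block, and give the missing mass to the rejecting state. The result is stochastic and within $4v/w$ of the exact power in $\|\cdot\|_\infty$. Stochastic matrices satisfy $\|X^h-Y^h\|_\infty\le h\|X-Y\|_\infty$. So the last matrix is within $4vJh^J/w$ of $P^{h^J}$. A large polynomial $w\le W^{O(1)}$ makes this less than $1/10$, which decides acceptance. Theorem~\ref{thm:main} now gives $\BPL\subseteq\Sessa[d,\Lambda,G]$.

For the last claim, either hypothesis gives $\log h=o(\log n)$. Apply Lemma~\ref{lem:depth}.
\end{proof}

\section{Proof of Theorem~\ref{thm:blank}}\label{app:blank}

\paragraph{Attention tools.}
Each of the following takes constant depth and width, and has any prescribed inverse-polynomial accuracy.
\begin{enumerate}[label=(\alph*),nosep]
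\item A head can be restricted to the tokens with a given static label, by adding the logits from Lemma~\ref{lem:read}. In particular, it can ignore blanks.
\item A head can attend to the strict past. First shift the keys and values by one original token, using a read.
\item Let the logits $l_j$ be bounded above by a constant, with $Z=\sum_je^{l_j}=\Omega(1)$. Let the head also attend to an initial blank with unnormalized weight $\zeta$. It can then compute $\zeta\sum_je^{l_j}v_j/(\zeta+Z)$ and $1/(\zeta+Z)$. Polynomially large $\zeta$ gives $\sum_je^{l_j}v_j$, and polynomially small $\zeta$ gives $1/Z$.
\end{enumerate}

The tokenwise parts of a Sessa block are available by definition, and RoPE is a product with static numbers. By (a) and (F3), it therefore suffices to reproduce one solve. Different blocks use the same blanks and different registers. We may assume that $\|k_j\|_2\le1$, $q_t\in[-\Lambda,\Lambda]^d$ and $|\gamma_t|\le1-1/G$, with constant integers $d,\Lambda,G$.

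\paragraph{Step 1: a coarse system.}
Let $m=\lceil n^\varepsilon\rceil$, where $\varepsilon>0$ is chosen at the end. For $t\ge1$, obtain $\tau(t)$ from $t$ by setting to zero all but its leading $\lceil\log_2m\rceil+1$ binary digits. Then $0\le t-\tau(t)\le t/m$, and $\tau$ takes $O(m\log n)$ values.

Let $u$ range over the grid of spacing $1/m$ in $[-\Lambda,\Lambda]^d$. Define
\[
\psi_u(q)=e^{-m^2\|q-u\|_2^2}/Z(q),\qquad Z(q)=\sum_ue^{-m^2\|q-u\|_2^2}.
\]
Since $d$ is constant, $Z(q)=\Theta(1)$ and $\sum_u\psi_u(q)\|q-u\|_2=O(1/m)$ on the cube. The number $r$ of pairs $(\tau,u)$ satisfies $m\le r=O(m^{d+1}\log n)$. Set
\[
U_{t,(\tau,u)}=\gamma_t\mathbf 1[\tau=\tau(t)]\psi_u(q_t),\qquad
V_{(\tau,u),j}=\softmax_{j<\tau}\langle u,k_j\rangle ,
\]
where row $0$ of $U$ is zero and the entries of $V$ with $j\ge\tau$ are zero.

Replacing $q_t$ by $u$ changes a softmax row by $O(\|q_t-u\|_2)$ in $\ell_1$. Dropping at most $t/m$ keys, each of weight $O(1/t)$, changes it by $O(1/m)$. Hence
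\begin{equation}\label{eq:coarse}
\|B-UV\|_\infty=O(1/m).
\end{equation}
The $r\times r$ matrix $C=VU$ is strictly lower triangular when its indices are ordered by time, and $\|C\|_\infty\le1-1/G$. Column $j$ of $V$ has entries $O(1/(j+1))$, and each row of $U$ has absolute sum at most $1$. So $\capa(C)=O(\log n)$, which is at most $(\log r)^2$ for large $n$.

\paragraph{Step 2: compute the coarse matrix.}
For each value $\tau$, insert a group of blanks just before original token $\tau$. This group sees exactly the original tokens $j<\tau$. It contains a token for each grid point $u$. Each original token $t\ge1$ computes $1/Z(q_t)$ by attending to these tokens in group $\tau(t)$. We have
\[
C_{(\tau,u),(\tau',u')}=\Big(\sum_{j<\tau}e^{\langle u,k_j\rangle}\Big)^{-1}
\sum_{\substack{1\le j<\tau\\ \tau(j)=\tau'}}e^{\langle u,k_j\rangle-m^2\|q_j-u'\|_2^2}\,\frac{\gamma_j}{Z(q_j)}.
\]
The exponents are bounded above by a constant. They are inner products of static vectors with $(k_j,q_j,\|q_j\|_2^2,1)$. So one blank in group $\tau$ computes this entry, by (a) and (c).

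\paragraph{Step 3: invert it.}
Apply Theorem~\ref{thm:reduce} and Lemma~\ref{lem:depth} with $r$ in place of $n$ and $K=\lceil(\log r)^2\rceil$. They give a threshold circuit of constant depth and size $r^{O(1)}$ that inverts $I-C'$ with entrywise error $r^{-2}$. It works for every $C'$ with $O(\log r)$-bit entries and $|C'|\le|C|$ entrywise. The exponent in its size does not depend on $\varepsilon$.

To feed the circuit, round the numbers $(1+C_{ab})/2$ by \eqref{eq:round}, with $w=\Theta(r^3)$ and a common shift $\theta\in[M]$. The circuit converts them back and moves each entry toward zero by $2/w$, stopping at zero. For all but a fraction $5r^2/M$ of the shifts, the bits are exact. In that case $|C'|\le|C|$ entrywise and $\|C-C'\|_\infty=O(r^{-2})$. For the other shifts the output bits lie in $[0,1]$, so the numbers they encode are at most $r^{O(1)}$.

Run one copy for each shift, with a sufficiently large $M=r^{O(1)}$, and average the outputs. This gives a matrix $\hat\Gamma$ with
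\begin{equation}\label{eq:ghat}
\|\hat\Gamma-(I-C)^{-1}\|_\infty=O(1/m).
\end{equation}
The rows of $(I-C)^{-1}$ at time $\tau$ depend only on the rows of $C$ at times up to $\tau$. Group $\tau$ therefore computes these rows of $\hat\Gamma$ by reads, treating the later rows of $C$ as zero. It uses $r^{O(1)}$ blanks and stores one entry per blank.

\paragraph{Step 4: correct the residual.}
Put $R=I+U\hat\Gamma V$. We have $(I-UV)^{-1}=I+U(I-C)^{-1}V$, and this matrix has norm at most $G$. So \eqref{eq:coarse} and \eqref{eq:ghat} give
\[
\|I-R(I-B)\|_\infty=O(1/m).
\]
Each of the following matrices can be applied to a sequence of vectors in constant depth and width.
\begin{itemize}[nosep]
\item For $B$, use strict-past attention and multiply by $\gamma_t$.
\item For $V$, the grid token $(\tau,u)$ attends to the original tokens with query $u$.
\item For $\hat\Gamma$, each blank that stores an entry reads the corresponding grid token and multiplies. A second set of grid tokens, at the end of the group, sums the rows.
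\item For $U$, token $t$ attends to this second set in group $\tau(t)$, with logits $-m^2\|q_t-u\|_2^2$, and multiplies by $\gamma_t$.
\end{itemize}
Start from $s^{(0)}=0$ and iterate $s^{(i+1)}=s^{(i)}+R(f-(I-B)s^{(i)})$. Each round multiplies the error by $I-R(I-B)$, which has norm $O(n^{-\varepsilon})$. A constant number of rounds therefore gives any inverse-polynomial accuracy. All operations have polynomial Lipschitz constants, so their own errors can be made negligible as in (F3).

The total number of blanks is $r^{O(1)}=(m^{d+1}\log n)^{O(1)}$, with an exponent independent of $\varepsilon$. For small enough $\varepsilon$, this is at most $n^\delta$. \qed

\end{document}
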